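\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,indentfirst}
\usepackage[body={16cm,24cm},top=3cm]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\title{The exact phase transition of $l_{2,p}$-minimization\\ in joint sparse recovery with many channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Joint sparse recovery asks for a matrix with $k$ nonzero rows out of $n$, given the same $m$ linear measurements of each column. A standard approach replaces the number of nonzero rows by the nonconvex $l_{2,p}$ quasi-norm, and the two problems are known to agree when $p$ is small enough. We determine how small, for Gaussian measurements and signals with many channels. Here ``many'' means that the normalized nonzero rows have large effective rank: a large constant if $k/n$ is fixed, and a power of $\ln(en/k)$ in general, depending on $p$ and on the desired accuracy. For every such signal and $0<p\le1$, the global minimizer has a sharp phase transition at an explicit location. For fixed $k/n$ the same holds for every concave row penalty. Under $l_{2,p}$-minimization, signals with equal row norms are the hardest. When $n\ge2k$ they need about $1.0008k$ measurements at $p=1/2$, against $2k-k^2/n$ at $p=1$. Inverting their threshold gives the critical exponent $p^*$. At fixed ratios $k/n$ and $m/n$, no sensing matrix and no number of channels allows a larger exponent for random signals of this kind.
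\end{abstract}

\textbf{keywords:} joint sparse recovery, multiple measurement vectors, $l_{2,p}$-minimization, phase transition, null space property

\section{INTRODUCTION}

Sparse recovery looks for a solution of an underdetermined system $Ax=b$, $A\in\R^{m\times n}$, with few nonzero entries. Minimizing their number is NP-hard, and it is common to minimize $\sum_i|x_i|^p$ instead, with $0<p\le1$.

In applications such as neuromagnetic imaging there are $r$ right-hand sides, or channels, whose solutions share one support \cite{Cotter}. This is the multiple measurement vector (MMV) problem. Write $B\in\R^{m\times r}$ for the data and $Z_i$ for the $i$-th row of $Z\in\R^{n\times r}$. The problem is
\begin{equation}\label{P0}
\min_Z\ \|Z\|_{2,0}=\#\{i:Z_i\ne0\}\quad s.t.\quad AZ=B,
\end{equation}
and its usual substitute is
\begin{equation}\label{Pf}
\min_Z\ F(Z)=\sum_{i=1}^n f(\|Z_i\|)\quad s.t.\quad AZ=B.
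\end{equation}
The choice $f(t)=t^p$ gives $F(Z)=\|Z\|_{2,p}^p$ and is called $l_{2,p}$-minimization. More generally, we call $f$ a \emph{concave penalty} if it is concave and nondecreasing on $[0,\infty)$, with $f(0)=0$ and $f(t)>0$ for $t>0$. The log-sum, capped $l_1$, SCAD and MCP penalties are examples.

Let $B=AX$, where $X$ is fixed and has $k<m$ nonzero rows, and let $A$ be Gaussian. Then $X$ is almost surely the only solution of (\ref{P0}). Indeed, some combination $u$ of its columns has the same support as $X$, and almost surely $Au$ lies in the span of no other set of $k$ columns of $A$. So the two problems are equivalent exactly when $X$ is the only global minimizer of (\ref{Pf}). We want to know for which $m$ and $p$ this happens.

\subsection{Related Work}

Peng, Yue and Li \cite{Peng} proved for $r=1$ that equivalence holds below some exponent depending on the instance. Wang and Peng \cite{WP} studied the MMV problem, asked for an analytic expression of such an exponent $p^*$, and proposed one in terms of the eigenvalues of $A^TA$. Their question is our starting point, but we do not use their estimate. (For $A$ with orthonormal rows, their Theorem 4 would give the null space property at $p=1$ whenever it holds at $p=0$. This fails for $k=1$ and the null space spanned by $(3,1,1)$.)

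If all $k$-sparse matrices must be recovered, the answer does not depend on $r$ \cite{FG,LL}, and the necessary number of measurements has order $k+pk\ln(n/k)$ \cite{CS,FPRU}. Extra channels help only when the rows of $X$ point in different directions. Eldar and Rauhut \cite{ER} and Obozinski, Wainwright and Jordan \cite{OWJ} quantified this for $p=1$.

Exact thresholds are known for convex programs, by Donoho and Tanner \cite{DT} and Amelunxen, Lotz, McCoy and Tropp \cite{ALMT}. For block-sparse vectors with long blocks, the $l_{2,1}$ threshold tends to $m/n=2\varepsilon-\varepsilon^2$, where $\varepsilon=k/n$ \cite{DJM}. Dey and Donoho \cite{DD} found the same curve for the MMV problem through experiments and state evolution. They also gave a message passing algorithm that approaches $m=k$ as $r$ grows. That algorithm does not solve (\ref{Pf}).

For $p<1$ and $r=1$, Wang, Xu and Tang \cite{WXT} obtained exact thresholds in the limit $m/n\to1$. At other fixed ratios there are bounds \cite{WXT,Stojnic} and replica predictions \cite{KWT,Zheng}. To our knowledge, no exact threshold has been proved for the global minimizer with $0<p<1$ at fixed ratios $0<k/n<m/n<1$, for one channel or for many.

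\subsection{Main Contribution}

Let $X$ have support $S$, with $|S|=k\ge1$, and row norms $x_i=\|X_i\|$. Let $U$ have rows $X_i/x_i$ on $S$ and zero rows elsewhere. We measure the effective number of channels by
\[
\rho(X)=k^2\Big/\sum_{i,j\in S}\langle U_i,U_j\rangle^2 ,
\]
a relative of the sparsity-overlap function of \cite{OWJ}. Always $1\le\rho(X)\le\min\{r,k\}$. For independent uniform directions, $\rho(X)\to r$ as $k\to\infty$. We prove three results.

(I). For Gaussian $A$, problem (\ref{Pf}) passes from failure to success at
\begin{equation}\label{mf}
m_f(X)=n-\inf\Big\{\frac1{\sigma^2}\sum_{i=1}^n\Big(\sqrt{x_i^2+\sigma^2}-z_i\Big)^2:\ \sigma>0,\ z\ge0,\ \sum_if(z_i)\le\sum_if(x_i)\Big\},
\end{equation}
up to an error $\eta k$ for any given $\eta>0$ (Theorems \ref{success} and \ref{failure}). Failure below the threshold needs no assumption on $X$. Success above it is proved when $\rho(X)\ge(C_\eta\ln(en/k))^{81/p}$ for $f(t)=t^p$, and when $\rho(X)\ge(en/k)^{C_\eta}$ for an arbitrary concave penalty. For fixed $k/n$, both conditions ask only for a constant number of channels.

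(II). For $f(t)=t^p$, the threshold is largest, up to one measurement, when the nonzero rows have equal norms. We reduce it to a maximization in one variable (Lemma \ref{closed}). Put $q=p/(2-p)$. If $p<1$ and $k/(n-k)\le((1-q)/q)^q$, this largest threshold is $M(p)k$, where
\begin{equation}\label{Mp}
M(p)=\max_{0<\alpha<1}\Big\{\alpha+q^q(1-q)^{1-q}\,\frac{1-\alpha^q}{(1-\alpha)^q}\Big\}.
\end{equation}

(III). At fixed ratios $k/n$ and $m/n$, inverting the largest threshold gives an exponent $p^*$. For $p<p^*$, a Gaussian matrix recovers any given signal with large enough $\rho(X)$. For $p^*<p\le1$, every matrix fails on random signals with equal row norms, whatever the number of channels. Both statements hold with high probability (Theorem \ref{pstar}).

Section 2 proves (I). Its main tool is an inequality for the null space of $A$ that does not involve $f$. Section 3 proves (II) and (III).

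\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\|\cdot\|_{op}$ for the operator norm. The null space of $A$ is $N(A)$, and $H_J$ keeps the rows of $H$ indexed by $J$. A Gaussian matrix has independent $N(0,1)$ entries, and $\xi$ denotes a standard Gaussian vector. We put $L=\ln(en/k)$, and use the conventions $0/0=0$ and $t/0=\infty$ for $t>0$. The positive constants $c,C$ are absolute, and $c_\eta,C_\eta$ depend only on $\eta\in(0,1]$. For $f(t)=t^p$ we write $m_p$ instead of $m_f$.

\section{THE EQUIVALENCE THRESHOLD OF\\ $l_{2,p}$-MINIMIZATION AND $l_{2,0}$-MINIMIZATION}

In this section $A$ is Gaussian. We need two known results for a single measurement vector.

\begin{theorem}[Gordon \cite{Gordon}]\label{gordon}
Let $\mathcal T$ be a closed subset of the unit sphere of $\R^n$, with width $w(\mathcal T)=\E\max_{h\in\mathcal T}\langle\xi,h\rangle$. For $t>0$, with probability at least $1-e^{-t^2/2}$,
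\[
\min_{h\in\mathcal T}\|Ah\|\ge\sqrt m-1-w(\mathcal T)-t .
\]
\end{theorem}

\begin{theorem}[{\cite[Theorem 7.1]{ALMT}}]\label{almt}
Let $\mathcal C\subset\R^n$ be a closed convex cone, let $\Pi$ be the projection onto it, and let $\Delta=\E\|\Pi\xi\|^2$. If $\Delta>m$, then $\mathcal C\cap N(A)\ne\{0\}$ with probability at least $1-4\exp(-c(\sqrt\Delta-\sqrt m)^2)$.
\end{theorem}

A perturbation of the row $X_i$ has a component $-a_i$ along $X_i$ and an orthogonal component of length $b_i$. The new row norm depends only on these two numbers.

\begin{definition}
A pair $(a,b)\in\R^n\times[0,\infty)^n$ is \emph{admissible} if the numbers $z_i=\sqrt{(x_i-a_i)^2+b_i^2}$ satisfy $\sum_if(z_i)\le\sum_if(x_i)$. For $\sigma>0$ we put
\[
D(a,b,\sigma)=\sum_id_i,\qquad d_i=\frac{2b_i}\sigma-\frac{a_i^2+b_i^2}{\sigma^2}.
\]
\end{definition}

\begin{proposition}\label{basic}
We have $k\le m_f(X)\le3k$. Moreover, with suprema over nonzero admissible pairs and $\sigma>0$,
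\begin{equation}\label{ratio}
m_f(X)=\sup D(a,b,\sigma)=\sup\frac{(\sum_ib_i)^2}{\|a\|^2+\|b\|^2}.
\end{equation}
\end{proposition}

\begin{proof}
Note that $d_i=1-\sigma^{-2}\|(x_i-a_i,b_i)-(x_i,\sigma)\|^2$. For given $z_i$, its largest value is $1-\sigma^{-2}(\sqrt{x_i^2+\sigma^2}-z_i)^2$. This gives the first equality, and maximizing over $\sigma$ gives the second. Taking $z=x$ and $\sigma\to0$ in (\ref{mf}) gives $m_f(X)\ge k$.

A concave penalty is subadditive and satisfies
\begin{equation}\label{conc}
\min\{t,1\}f(\sigma)\le f(t\sigma)\le\max\{t,1\}f(\sigma).
\end{equation}
For $i\notin S$ we get $d_i\le2\min\{z_i/\sigma,1\}\le2f(z_i)/f(\sigma)$. For $i\in S$ put $t_i=(x_i-z_i)_+/\sigma$. Then $d_i\le1-t_i^2$ and $f(x_i)-f(z_i)\le\max\{t_i,1\}f(\sigma)$. Admissibility now gives $D\le\sum_{i\in S}(1-t_i^2+2\max\{t_i,1\})\le3k$.
\end{proof}

The next proposition is the core of the paper. We first prove a quadratic inequality for fixed weights, one column at a time. With many channels it fails only with probability exponentially small in $m\rho(X)$, and so it holds for all weights at once. We may then choose the weights after seeing a minimizer, which removes the need for convexity.

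\begin{proposition}\label{key}
There is an absolute constant $C_0$ with the following property. Let $k\le m\le4k$, let $1/\theta\ge100$ be an integer, and suppose $\rho=\rho(X)\ge C_0\theta^{-20}L$. With probability at least $1-2e^{-m/4}$,
\begin{equation}\label{nsi}
\sum_{i=1}^n\frac{\|H_i+v_iU_i\|^2}{\tau_i}\ge(1-70\theta)k
\end{equation}
for all $H$ with $AH=0$ and $\|H\|^2=k$, all $v\in[-1/\theta,1/\theta]^n$, and all $\tau\in[0,1]^n$ with $\sum_i\tau_i\le(1-4\theta)m$.
\end{proposition}

\begin{proof}
We will use that $m\ge k\ge\rho\ge C_0\theta^{-20}L$. In Steps 1 and 2, fix $v\in[-1/\theta,1/\theta]^n$ and $\tau\in[0,1]^n$ with
\begin{equation}\label{fixed}
\sum_i\tau_i\le(1-\theta)m,\qquad \tau_i\ge\theta^3\ \text{ for }i\in S.
\end{equation}
Put $V=\mathrm{diag}(v)U$, $\mu=16/(\theta^2m)$, and
\[
Q(H)=\sum_i\frac{\|H_i+V_i\|^2}{\tau_i}-(1-\theta)\|H\|^2+\mu\|AH\|^2,\qquad \Theta(A)=\min_{H\in\R^{n\times r}}Q(H).
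\]
Since $\tau_i\le1$, we always have
\begin{equation}\label{crude}
Q(H)\ge\theta\|H+V/\theta\|^2+\mu\|AH\|^2-\|V\|^2/\theta .
\end{equation}

Step 1. We show that $\Theta(A)\ge0$ with probability at least $1/2$.

The function $Q$ is a sum over columns. After a rotation of $\R^r$, at most $k$ columns of $V$ are nonzero, and the zero columns contribute nonnegative terms. Suppose the term of a column $u\ne0$ of $V$ is negative at a vector $h$. Then $\|Ah\|<\theta\sqrt m\|h\|/4$, and $h+u=\mathrm{diag}(\tau)^{1/2}y$ with $\|y\|\le\|h\|$. In particular $\|u\|\le2\|h\|$. So $h/\|h\|$ lies in
\[
\{\mathrm{diag}(\tau)^{1/2}y-su/\|u\|:\ \|y\|\le1,\ 0\le s\le2\},
\]
whose width is at most $(\sum_i\tau_i)^{1/2}+2\le(1-\theta/2)\sqrt m+2$. By Theorem \ref{gordon} with $t=\theta\sqrt m/8$, such an $h$ exists with probability at most $e^{-\theta^2m/128}$. This is at most $1/(2k)$ if $C_0$ is large.

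Step 2. We show that $\Theta(A)<-\theta k$ with probability at most $\exp(-\theta^{16}m\rho/18)$.

The function $Q$ is a strictly convex quadratic on the subspace where it is finite. Its minimizer is $H=KV$, where $K$ is a linear map on vectors supported in $S$ that depends smoothly on $A$. Let $u$ be such a vector and $h=Ku$. Apply (\ref{crude}) to this one column and compare with the value at $h=0$, which is at most $\theta^{-3}\|u\|^2$. We get
\[
\theta\|h+u/\theta\|^2+\mu\|Ah\|^2\le2\theta^{-3}\|u\|^2.
\]
Hence $\|K\|_{op}\le2\theta^{-2}$ and $\|AK\|_{op}\le\sqrt{2/\mu}\,\theta^{-3/2}$ for every $A$. Also $\|VV^T\|\le\theta^{-2}\|UU^T\|=\theta^{-2}k/\sqrt\rho$. Therefore
\[
\|\nabla\Theta(A)\|=\|2\mu AKVV^TK^T\|\le\frac{3\theta^{-7}k}{\sqrt{m\rho}} .
\]
The claim follows from Step 1 and Gaussian concentration about the median.

Step 3. We take a union bound.

Call $(\tau,v)$ a grid pair if it satisfies (\ref{fixed}), each $\tau_i$ is a multiple of $\theta^4$, and each $v_i$ is a multiple of $\theta^3$. Only the entries of $v$ in $S$ matter. With $N=m\theta^{-4}$, there are at most $\binom{n+N}{N}(3\theta^{-4})^k\le e^{3NL}$ grid pairs. If $C_0\ge72$, then with probability at least $1-e^{-m}$ we have $\Theta(A)\ge-\theta k$ for all of them. With probability at least $1-ne^{-m/2}\ge1-e^{-m/4}$, every column of $A$ has norm at most $2\sqrt m$. Fix an $A$ with both properties.

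Step 4. We round arbitrary weights to the grid, using Maurey's empirical method \cite{Pisier}.

Let $H,v,\tau$ be as in the statement, and let $R$ be the left side of (\ref{nsi}). We may assume $R\le k$. Round $v$ to a nearest grid vector $\tilde v$, and define $\tilde\tau$ and $\tilde H$ as follows.
\begin{itemize}
\item If $i\in S$ or $\tau_i\ge\theta^3$, round $\max\{\tau_i,\theta^3\}$ up to a multiple $\tilde\tau_i$ of $\theta^4$, and put $\tilde H_i=H_i$.
\item For each other $i$, independently, put $(\tilde\tau_i,\tilde H_i)=(\theta^3,\theta^3H_i/\tau_i)$ with probability $\tau_i/\theta^3$, and $(0,0)$ otherwise.
\end{itemize}
Then $\E\tilde H=H$, so $\E\|\tilde H\|^2\ge k$. Independence and $AH=0$ give $\E\|A\tilde H\|^2\le4m\theta^3R$. The random rounding preserves the mean of each term $\|H_i\|^2/\tau_i$, so the triangle inequality gives
\[
\E\sum_i\frac{\|\tilde H_i+\tilde v_iU_i\|^2}{\tilde\tau_i}\le\big(\sqrt R+\theta^{3/2}\sqrt k\big)^2\le R+\theta k .
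\]
Let $\tilde Q$ be the function $Q$ formed with $(\tilde\tau,\tilde v)$. These bounds give $\E\tilde Q(\tilde H)\le R-k+66\theta k$.

On the other hand, $\sum_i\tilde\tau_i$ has mean at most $(1-2\theta)m$ and variance at most $\theta^3m$. So $(\tilde\tau,\tilde v)$ is a grid pair except with probability $\theta/m\le\theta^4$. For a grid pair $\tilde Q\ge-\theta k$, and otherwise $\tilde Q\ge-\theta^{-3}k$ by (\ref{crude}). Thus $\E\tilde Q(\tilde H)\ge-2\theta k$, and (\ref{nsi}) follows.
\end{proof}

We also need to know that null matrices are spread out. The arguments are standard, and the averaging in (a) is the device of \cite{FG,LL}.

\begin{proposition}\label{spread}
Let $(1+\eta)k\le m\le\min\{4k,n\}$ and $k\ge C_\eta L$. With probability at least $1-C_\eta e^{-c_\eta k}$, every $H$ with $AH=0$ and $\|H\|^2=k$ satisfies the following.

(a) $\sum_{i\notin S}\min\{\|H_i\|,1\}\ge c_\eta k/L$.

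(b) $\|H_{J^c}\|^2\ge\frac12(en/k)^{-80/\eta}k$ whenever $|J|\le m-\eta k/2$.
\end{proposition}

\begin{proof}
(a) Put $j=\lceil c_\eta k/L\rceil$. Let $\mathcal T$ be the set of unit vectors with $\|h_{(S\cup J)^c}\|_1\le\sqrt j$ for some $|J|\le j$. For $h\in\mathcal T$ we have $\langle\xi,h\rangle\le\|\xi_S\|+3\max_{|I|=j}\|\xi_I\|$. If $c_\eta$ is small, it follows that
\[
w(\mathcal T)\le\sqrt k+C\sqrt{j\ln(en/j)}\le(1+\eta/8)\sqrt k .
\]
By Theorem \ref{gordon}, $N(A)$ misses $\mathcal T$ with the required probability. Apply this to $h=H\xi$, with $\xi\in\R^r$, and take expectations over $\xi$. Since $\E|\langle H_i,\xi\rangle|=\sqrt{2/\pi}\|H_i\|$ and $\E\|H\xi\|\ge\sqrt{2/\pi}\|H\|$, we obtain
\[
\sum_{i\notin S\cup J}\|H_i\|\ge\sqrt{jk}\ge j\qquad\text{for }|J|\le j.
\]
If at least $j$ rows outside $S$ have norm above $1$, then (a) is clear. Otherwise take these rows as $J$.

(b) Put $s=\lfloor m-\eta k/2\rfloor$ and $\zeta=(en/k)^{-40/\eta}$. The $s$-sparse unit vectors have a $\zeta$-net of size at most $\binom ns(3/\zeta)^s$. A fixed unit vector has $\|Ah\|\le6\zeta\sqrt n$ with probability at most $(6\zeta\sqrt{en/m})^m$. The union bound over the net is at most $(en/k)^{18k}\zeta^{\eta k/2}\le e^{-2k}$. Also $\|A\|_{op}\le3\sqrt n$ except with probability $e^{-n/2}$. Outside these events, $\|Ah\|\ge3\zeta\sqrt n\|h\|$ for all $s$-sparse $h$. Hence $\|h_{J^c}\|\ge\zeta\|h_J\|$ for $h\in N(A)$ and $|J|\le s$. Squaring and summing over the columns of $H$ gives (b).
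\end{proof}

We can now prove the two sides of the phase transition.

\begin{theorem}\label{success}
Let $X$ have $k$ nonzero rows, let $A$ be Gaussian, and let $B=AX$. Assume one of the following.

(i) $f$ is a concave penalty and $\rho(X)\ge(en/k)^{C_\eta}$.

(ii) $f(t)=t^p$ with $0<p\le1$, and $\rho(X)\ge(C_\eta L)^{81/p}$.

\noindent If $m\ge m_f(X)+\eta k$, then $X$ is the unique solution of (\ref{Pf}) with probability at least $1-C_\eta e^{-c_\eta k}$. The same event serves for all row norms, and in case (i) for all penalties, that satisfy this condition on $m$.
\end{theorem}

\begin{proof}
Deleting rows of $A$ only enlarges the feasible set, and the case $m\ge n$ is trivial. By Proposition \ref{basic} we may therefore assume $(1+\eta)k\le m\le\min\{4k,n\}$.

Let $\Lambda$ be a large constant depending on $\eta$. Put $1/\theta=\lceil(en/k)^\Lambda\rceil$ in case (i), and $1/\theta=\lceil(\Lambda L)^{4/p}\rceil$ in case (ii). In both cases $\theta\le1/(\Lambda L)$. If $C_\eta$ is large, Propositions \ref{key} and \ref{spread} apply. Their events involve $X$ only through $U$, and we work on these events.

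Suppose $Z=X+H$ is feasible, $H\ne0$, and $F(Z)\le F(X)$. Rescale $X$, $H$ and the argument of $f$ so that $\|H\|^2=k$. This does not change $m_f(X)$, and in case (ii) we can keep $f(t)=t^p$ by homogeneity.

Step 1. We apply the null space inequality.

Put $h_i=\|H_i\|$ and $E=\{i\in S:h_i>1/\theta\}$. Then $|E|\le\theta^2k$ and $\sum_{i\in E}h_i\le\theta k$. By (\ref{conc}) and Proposition \ref{spread}(a),
\begin{equation}\label{cost}
\sum_{i\in E}f(h_i)\le\theta kf(1),\qquad W:=\sum_{i\notin S}f(h_i)\ge c_\eta kf(1)/L .
\end{equation}
Let $a_i=-\langle H_i,U_i\rangle$ on $S\setminus E$ and $a_i=0$ elsewhere, and let $b_i=\|H_i+a_iU_i\|$. Then $a_i^2+b_i^2=h_i^2$ for all $i$, and $\|Z_i\|^2=(x_i-a_i)^2+b_i^2$ for $i\notin E$.

Put $m'=m-\eta k/2\le(1-4\theta)m$. If $b$ has more than $m'$ nonzero entries, choose $\sigma>0$ so that the numbers $\tau_i=\min\{b_i/\sigma,1\}$ sum to $m'$. Otherwise let $\sigma=0$ and let $\tau$ be the indicator of the support of $b$. Put $b_i'=\min\{b_i,\sigma\}$. In both cases $b_i^2/\tau_i-b_i^2=\sigma b_i'-b_i'^2$ and $\sum_ib_i'=m'\sigma$. So (\ref{nsi}) with $v=a$ becomes
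\begin{equation}\label{star}
\|a\|^2+\|b'\|^2\le m'\sigma^2+70\theta k .
\end{equation}

Step 2. We show that $\sigma^2>\sqrt\theta$.

Otherwise (\ref{star}) gives $\|a\|^2+\|b'\|^2\le74\sqrt\theta\,k$. In case (i), the set $J=\{i:b_i>\sigma\}$ has at most $m'$ elements and $\|H_{J^c}\|^2\le74\sqrt\theta\,k$. For large $\Lambda$ this contradicts Proposition \ref{spread}(b). In case (ii), the assumption $F(Z)\le F(X)$, subadditivity and H\"older's inequality give
\[
W\le\sum_{i\in S\setminus E}|a_i|^p+\sum_{i\in E}h_i^p\le(74\sqrt\theta)^{p/2}k+\theta k\le\frac{10k}{\Lambda L}.
\]
For large $\Lambda$ this contradicts (\ref{cost}).

Step 3. We construct an admissible pair with $D>m-\eta k$.

By (\ref{star}) and Step 2, $D(a,b',\sigma)\ge m'-70\sqrt\theta\,k$. For $i\in E\cup S^c$, the terms of this sum are $d_i=2\tau_i-\tau_i^2\in[0,1]$, and they total at most $2m'\le8k$.

Put $\kappa=\theta kf(1)/W\le1/(c_\eta\Lambda)<1$. Order the nonzero rows of $H$ outside $S$ by increasing $d_i/f(h_i)$. Let $E'$ be the shortest initial segment with $\sum_{i\in E'}f(h_i)\ge\kappa W$. By the choice of order, $\sum_{i\in E'}d_i\le8\kappa k+1$.

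Let $b''$ equal $0$ on $E\cup E'$ and $b'$ elsewhere. The pair $(a,b'')$ has $z_i=x_i$ on $E$, $z_i=0$ on $E'$, and $z_i\le\|Z_i\|$ elsewhere. Hence
\[
\sum_if(z_i)\le F(Z)+\sum_{i\in E}f(h_i)-\kappa W\le F(X),
\]
so the pair is admissible. Since $\Lambda$ and $k\ge\rho(X)$ are large, Proposition \ref{basic} gives
\[
m_f(X)\ge m'-70\sqrt\theta\,k-\theta^2k-8\kappa k-1>m-\eta k .
\]
This contradicts the hypothesis.
\end{proof}

The converse rests on the quadratic majorization behind M-FOCUSS \cite{Cotter}. For vectors $u,h$ and $t\in[0,1]$, expanding the squares gives
\begin{equation}\label{id}
\frac{(1-t)\|u+h\|^2}{t}-(1-t)\|u\|^2=\frac{\|h+(1-t)u\|^2}{t}-\|h\|^2 .
\end{equation}
Apply this with $u=(x_i,0)$, $h=(-a_i,b_i)$ and $t=\tau_i$, and use $\sum_ib_i^2/\tau_i\ge(\sum_ib_i)^2/\sum_i\tau_i$. For $\tau\in[0,1]^n$ we obtain
\begin{equation}\label{imp}
\frac{(\sum_ib_i)^2}{\|a\|^2+\|b\|^2}>\sum_i\tau_i\quad\Longrightarrow\quad\sum_i(1-\tau_i)x_i^2<\sum_i\frac{(1-\tau_i)z_i^2}{\tau_i}.
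\end{equation}

\begin{theorem}\label{failure}
Let $X$ be any matrix with $k$ nonzero rows, let $f$ be a concave penalty, and let $A$ be Gaussian. If $m\le m_f(X)-\eta k$, then with probability at least $1-C_\eta e^{-c_\eta k}$ there is $Z\ne X$ with $AZ=AX$ and $F(Z)\le F(X)$. The inequality is strict if $f$ is strictly increasing.
\end{theorem}

\begin{proof}
Step 1. We reduce to a quadratic problem.

Put $s=m_f(X)-\eta k/2$, and take an admissible pair whose ratio in (\ref{ratio}) exceeds $s$. By the Cauchy--Schwarz inequality, $I=\{i:z_i>0\}$ has more than $s$ elements. For $i\in I$ let $w_i\ge0$ be a supergradient at $z_i^2$ of the concave function $t\mapsto f(\sqrt t)$. Every $Z$ supported in $I$ satisfies
\begin{equation}\label{major}
F(Z)\le F(X)+\sum_{i\in I}w_i(\|Z_i\|^2-z_i^2).
\end{equation}
If more than $m$ of the $w_i$ vanish, then almost surely infinitely many feasible $Z$ are supported on those rows, and we are done. This case cannot occur when $f$ is strictly increasing.

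Otherwise choose $\lambda>0$ so that the numbers $t_i=1/(1+\lambda w_i)$, $i\in I$, sum to $s$, and put $t_i=0$ off $I$. By (\ref{imp}), $\sum_i(1-t_i)x_i^2<\lambda\sum_Iw_iz_i^2$. Multiplying $t$ by a number slightly below $1$ gives $\tau\in[0,1)^n$ with support $I$ and
\begin{equation}\label{tau}
m+\frac{\eta k}4\le\sum_i\tau_i\le3k,\qquad \sum_i(1-\tau_i)x_i^2<\lambda\sum_{i\in I}w_iz_i^2,\qquad \frac{1-\tau_i}{\tau_i}\ge\lambda w_i\ \text{ on }I .
\end{equation}

Step 2. We solve the quadratic problem one column at a time.

After a rotation of $\R^r$, $X$ has at most $k$ nonzero columns. For such a column $u$, let
\[
\mathcal E=\Big\{h\in\R^n:\ \sum_i\frac{(1-\tau_i)(u_i+h_i)^2}{\tau_i}\le\sum_i(1-\tau_i)u_i^2\Big\}.
\]
This set is compact and convex and does not contain $0$, so it generates a closed convex cone. By (\ref{id}), $h\in\mathcal E$ if and only if $\sum_i(h_i+v_i)^2/\tau_i\le\|h\|^2$, where $v_i=(1-\tau_i)u_i$.

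Put $R=(\sum_i\tau_i\xi_i^2)^{1/2}$ and $h_i=\sigma\tau_i\xi_i-v_i$. We have $\|h\|>\sigma R$ at $\sigma=0$, and almost surely $\|h\|<\sigma R$ for large $\sigma$. Choose $\sigma$ with $\|h\|=\sigma R$. Then $h\in\mathcal E$ and $\|v\|\le2\|h\|$, so
\[
\frac{\langle\xi,h\rangle}{\|h\|}\ge R-\frac{2|\langle\xi,v\rangle|}{\|v\|}.
\]
As $R$ is a $1$-Lipschitz function of $\xi$, we have $\E R\ge(\sum_i\tau_i)^{1/2}-1$. So the cone satisfies
\[
\sqrt\Delta\ge\Big(\sum_i\tau_i\Big)^{1/2}-3\ge\sqrt m+\eta\sqrt k/14-3 .
\]
By Theorem \ref{almt} and a union bound, with the stated probability $\mathcal E$ contains a null vector of $A$ for every nonzero column. Adding these vectors to the columns of $X$ gives a feasible $Z$ supported in $I$. By (\ref{tau}),
\[
\lambda\sum_{i\in I}w_i\|Z_i\|^2\le\sum_i(1-\tau_i)x_i^2<\lambda\sum_{i\in I}w_iz_i^2 .
\]
Now (\ref{major}) gives $F(Z)<F(X)$.
\end{proof}

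\section{AN ANALYTIC EXPRESSION OF THE CRITICAL EXPONENT}

We now take $f(t)=t^p$ with $0<p\le1$, and assume $k<n$. Put
\[
q=\frac p{2-p},\qquad g(t)=\Big(\frac t{1-t}\Big)^q,\qquad \phi(t)=(1-t)^{-q}-g(t)=\frac{1-t^q}{(1-t)^q}.
\]
Here $g'(t)=qg(t)/(t(1-t))$, and $g''(t)$ has the sign of $2t+q-1$. For $q<1$, the ratio $g(t)/t$ is smallest at $t=1-q$, where it equals $g'(1-q)=c_q:=q^{-q}(1-q)^{q-1}\in(1,2]$. So the least concave majorant of the inverse function $g^{-1}$ is
\[
G(s)=\begin{cases}s/c_q,&0\le s<s_0,\\ s^{1/q}/(1+s^{1/q}),&s\ge s_0,\end{cases}\qquad s_0=\Big(\frac{1-q}q\Big)^q .
\]
For $q=1$ only the second line occurs. The threshold curve will be
\begin{equation}\label{curve}
\delta_p(\varepsilon)=\sup_{0<\alpha<1}\Big\{\varepsilon\alpha+(1-\varepsilon)\,G\Big(\frac{\varepsilon\phi(\alpha)}{1-\varepsilon}\Big)\Big\},\qquad0<\varepsilon<1 .
\end{equation}
It is continuous in $\varepsilon$, because $0\le\phi\le1$ and $0<G'\le1$.

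Two lemmas connect this curve with $m_p(X)$. We will use H\"older's inequality in the form
\begin{equation}\label{holder}
\sum_iz_i^p\le\Big(\sum_iz_i^2/\gamma_i\Big)^{p/2}\Big(\sum_i\gamma_i^q\Big)^{1-p/2},
\end{equation}
which is an equality when $\gamma_i$ is proportional to $z_i^{2-p}$.

\begin{lemma}\label{var}
The number $m_p(X)$ is the supremum of $\sum_i\tau_i$ over all $\tau\in[0,1)^n$ with
\begin{equation}\label{con}
\Big(\sum_i(1-\tau_i)x_i^2\Big)^{p/2}\Big(\sum_ig(\tau_i)\Big)^{1-p/2}\le\sum_ix_i^p .
\end{equation}
\end{lemma}

\begin{proof}
Write $\gamma_i=\tau_i/(1-\tau_i)$. Given $\tau\ne0$ satisfying (\ref{con}), put $a_i=(1-\tau_i)x_i$ and $b_i=\sigma\tau_i$, where $\sigma^2\sum_i\tau_i(1-\tau_i)=\|a\|^2$. The ratio in (\ref{ratio}) then equals $\sum_i\tau_i$, and $\sum_iz_i^2/\gamma_i=\sum_i(1-\tau_i)x_i^2$. By (\ref{holder}) and (\ref{con}), the pair is admissible.

Conversely, let an admissible pair have ratio above $s>0$. Then $z$ has more than $s$ nonzero entries, so we can choose $\gamma_i$ proportional to $z_i^{2-p}$ with $\sum_i\tau_i=s$. Now (\ref{imp}) and equality in (\ref{holder}) give (\ref{con}).
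\end{proof}

\begin{lemma}\label{closed}
(a) Every $X$ with $k$ nonzero rows has $m_p(X)\le n\delta_p(k/n)$. If these rows have equal norms, then $m_p(X)\ge n\delta_p(k/n)-1$.

(b) The number $\delta_p(\varepsilon)$ is strictly increasing in $p$. It is the supremum of $\varepsilon\alpha+\ell\beta$ subject to
\begin{equation}\label{triple}
0<\beta<\alpha<1,\qquad0<\ell\le1-\varepsilon,\qquad\ell g(\beta)\le\varepsilon\phi(\alpha).
\end{equation}

(c) We have $\delta_1(\varepsilon)=2\varepsilon-\varepsilon^2$. For $p<1$ we have $\delta_p(\varepsilon)\le M(p)\varepsilon$, with equality if $\varepsilon/(1-\varepsilon)\le s_0$. As $p\to0$, $M(p)=1+p^{(2+o(1))/p}$.
\end{lemma}

\begin{proof}
Step 1. We locate the maximum in (\ref{curve}).

Let $q<1$. Then $\phi(0)=1$, $\phi(1^-)=0$, and
\[
-\phi'(t)=q\,\frac{t^{q-1}-1}{(1-t)^{q+1}}=q(1-q)(1-t)^{-q}\int_0^1(t+y(1-t))^{q-2}\,dy .
\]
This function is strictly log-convex and tends to infinity at both ends of $(0,1)$. So $\phi$ is first convex and then concave. Its least concave majorant $\hat\phi$ is affine, with slope at least $-1$, on an interval $[0,\alpha_0]$ with $0<\alpha_0<1$. On $[\alpha_0,1]$ it equals $\phi$.

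Replace $\phi$ by $\hat\phi$ in (\ref{curve}). The new objective is nondecreasing on $[0,\alpha_0]$, since $G'\le1$, and its derivative tends to $-\infty$ at $1$. It therefore has a maximizer $\alpha\in[\alpha_0,1)$, and the replacement does not change $\delta_p(\varepsilon)$.

At this maximizer put $s=\varepsilon\phi(\alpha)/(1-\varepsilon)$, $\beta=\max\{1-q,g^{-1}(s)\}$ and $\ell=\varepsilon\phi(\alpha)/g(\beta)$. Then $0<\ell\le1-\varepsilon$ and $\varepsilon\alpha+\ell\beta=\delta_p(\varepsilon)$. Since $G'(s)=1/g'(\beta)$, stationarity gives $g'(\beta)=-\phi'(\alpha)<g'(\alpha)$. Also $\phi''(\alpha)\le0$ forces $g''(\alpha)>0$. Thus $\alpha$ and $\beta$ both lie in $((1-q)/2,1)$, where $g'$ increases. Hence $\beta<\alpha$, and (\ref{triple}) holds.

For $q=1$ we have $\phi=\hat\phi=1$. The supremum is $2\varepsilon-\varepsilon^2$, and it is approached with $\beta=\varepsilon$, $\ell=1-\varepsilon$ and $\alpha\to1$.

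Step 2. We prove (a).

Let $\tau$ satisfy (\ref{con}). Apply (\ref{holder}) on $S$, with $z=x$ and $\gamma_i=1/(1-\tau_i)$. Comparing with (\ref{con}) gives $\sum_{i\notin S}g(\tau_i)\le\sum_{i\in S}\phi(\tau_i)$. Let $\bar\tau$ be the mean of $\tau$ on $S$. Jensen's inequality for $G$ and for $\hat\phi$ gives
\[
\sum_i\tau_i\le k\bar\tau+(n-k)\,G\Big(\frac{k\hat\phi(\bar\tau)}{n-k}\Big)\le n\delta_p(k/n).
\]
For equal row norms, take a triple from Step 1 with $\varepsilon=k/n$. Put $\tau_i=\alpha$ on $S$, $\tau_i=\beta$ on $\lfloor\ell n\rfloor$ other rows, and $\tau_i=0$ elsewhere. This $\tau$ satisfies (\ref{con}), which gives the lower bound.

Step 3. We prove (b) and (c).

For any triple in (\ref{triple}), concavity gives $\ell\beta\le\ell G(g(\beta))\le(1-\varepsilon)G(\varepsilon\phi(\alpha)/(1-\varepsilon))$. With Step 1 this proves the formula in (b). The last constraint in (\ref{triple}) can be written as
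\[
\varepsilon\alpha^q+\ell\Big(\frac{\beta(1-\alpha)}{1-\beta}\Big)^q\le\varepsilon .
\]
Both bases lie in $(0,1)$. Increasing $p$ therefore makes the constraint strict at an optimal triple, and $\beta$ can then be increased. This proves (b).

The comparison with $M(p)$ holds because $\phi\le1$ and $G(s)\le s/c_q$, with equality for $s\le s_0$. Finally let $q\le1/2$ and $u=1-\alpha$. Always $1-\alpha^q\ge qu$. By Step 1, a maximizer in (\ref{Mp}) has $\alpha>1/4$, and there $1-\alpha^q\le4qu$. Since
\[
\max_{u>0}(\kappa u^{1-q}-u)=q(1-q)^{1/q-1}\kappa^{1/q},
\]
the number $M(p)-1$ lies between the values of this expression at $\kappa=q/2$ and $\kappa=4q$. Both are $p^{(2+o(1))/p}$.
\end{proof}

For $0<\varepsilon<\delta<1$ we define the critical exponent
\[
p^*(\delta,\varepsilon)=\sup\{p\in(0,1]:\ \delta_p(\varepsilon)<\delta\}.
\]
It is positive by Lemma \ref{closed}(c). The last theorem shows that Gaussian matrices attain it and that no matrix exceeds it.

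\begin{theorem}\label{pstar}
Fix $0<\varepsilon<\delta<1$ and $p\in(0,1]$, and let $m=\lfloor\delta n\rfloor$. There are positive constants $\rho_0,c_1,C_1$, depending only on $p,\delta,\varepsilon$, such that the following hold.

(a) Let $p<p^*(\delta,\varepsilon)$ and let $A$ be Gaussian. Let $X$ have $\lfloor\varepsilon n\rfloor$ nonzero rows and $\rho(X)\ge\rho_0$. With probability at least $1-C_1e^{-c_1n}$, $X$ is the unique solution of both $l_{2,0}$-minimization and $l_{2,p}$-minimization with $B=AX$.

(b) Let $p>p^*(\delta,\varepsilon)$, let $A$ be any real $m\times n$ matrix, and let $r\ge1$. Let the rows of $X$ be independent. Each is zero with probability $1-\varepsilon$, and is otherwise a random unit vector with a symmetric distribution. With probability at least $1-C_1/n$, $X$ is not a solution of $l_{2,p}$-minimization with $B=AX$.
\end{theorem}

\begin{proof}
(a) Here $\delta_p(\varepsilon)<\delta$. By Lemma \ref{closed}(a), $m\ge m_p(X)+\eta k$ for a fixed $\eta>0$ and all large $n$. So Theorem \ref{success} applies. Uniqueness for $l_{2,0}$-minimization was noted in Section 1.

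(b) Here $\delta_p(\varepsilon)>\delta$. By Lemma \ref{closed}(b), there is a triple in (\ref{triple}) with $\varepsilon\alpha+\ell\beta>\delta$. Decreasing $\ell$ slightly, we may also assume $\ell g(\beta)<\varepsilon\phi(\alpha)$.

Step 1. We define a competitor.

Let $\gamma'=\alpha/(1-\alpha)$ and $\gamma''=\beta/(1-\beta)$. Give each nonzero row of $X$ the weight $\gamma_i=\gamma'$. Give each other row, independently, the weight $\gamma''$ with probability $\ell/(1-\varepsilon)$, and the weight $0$ otherwise. Put $\Gamma=\mathrm{diag}(\gamma)$, and let $P$ be the orthogonal projection onto the row space of $A\Gamma^{1/2}$. The matrix $Z=\Gamma^{1/2}PX/\sqrt{\gamma'}$ satisfies
\[
AZ=AX,\qquad\sum_i\|Z_i\|^2/\gamma_i\le\mathrm{tr}(X^TPX)/\gamma' .
\]

Step 2. We bound the mean of $\mathrm{tr}(X^TPX)$.

Let $\lambda_i\in[0,\infty]$ be the infimum of $\sum_{j\ne i}\gamma_ju_j^2$ over $u$ in the row space of $A$ with $u_i=1$. It is independent of $\gamma_i$. The entry $P_{ii}$ is the largest value of $y_i^2/\|y\|^2$ on the range of $P$, so $P_{ii}=\gamma_i/(\gamma_i+\lambda_i)$. Put $t_i=\gamma'/(\gamma'+\lambda_i)$. Then
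\[
\frac{\gamma''}{\gamma''+\lambda_i}=\omega(t_i),\qquad\omega(t)=\frac{\gamma''t}{\gamma''t+\gamma'(1-t)} .
\]
The function $\omega$ is increasing, has $\omega(\alpha)=\beta$, and is convex because $\gamma''<\gamma'$. With $\bar t=n^{-1}\sum_i\E t_i$, Jensen's inequality gives
\[
\varepsilon\bar t+\ell\omega(\bar t)\le\frac1n\E\,\mathrm{tr}P\le\delta<\varepsilon\alpha+\ell\omega(\alpha).
\]
So $\bar t\le\alpha$. By symmetry of the rows, $\E\,\mathrm{tr}(X^TPX)=\E\sum_{i\in S}P_{ii}=\varepsilon n\bar t\le\varepsilon n\alpha$.

Step 3. We pass from the mean to high probability.

Given $\Gamma$, the variance of $\mathrm{tr}(X^TPX)$ is at most $2\sum_{i,j}P_{ij}^2\le2n$. Changing one weight changes $P$ by a difference of two projections of rank at most one. So it changes $\sum_{i\in S}P_{ii}$ by at most $2$, and this sum has variance $O(n)$ by the Efron--Stein inequality. The sums $\sum_i\gamma_i^q$ and $\|X\|_{2,p}^p=|S|$ also have variance $O(n)$.

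Fix $\zeta>0$. By Chebyshev's inequality and (\ref{holder}), with probability $1-O(1/n)$ we have $\|X\|_{2,p}^p\ge(\varepsilon-\zeta)n$ and
\[
\frac1n\|Z\|_{2,p}^p\le\big(\varepsilon(1-\alpha)\big)^{p/2}\big(\varepsilon g(\alpha)+\ell g(\beta)\big)^{1-p/2}+\zeta .
\]
Since $\varepsilon g(\alpha)+\ell g(\beta)<\varepsilon(1-\alpha)^{-q}$, the product on the right is less than $\varepsilon$. For small $\zeta$ we get $\|Z\|_{2,p}<\|X\|_{2,p}$.
\end{proof}

\begin{example}
Let $k/n=0.2$. Evaluating (\ref{curve}) gives these rounded numbers of measurements per nonzero row.
\[
\begin{array}{c|ccccc}
p&1&0.9&0.8&2/3&1/2\\ \hline
\delta_p(0.2)/0.2&1.8&1.25&1.08&1.016&1.0008
\end{array}
\]
Thus $m=1.25k$ gives $p^*\approx0.9$. Lowering $p$ from $1$ to $0.8$ removes about nine tenths of the measurements needed beyond $k$.
\end{example}

\section{CONCLUSION}

For Gaussian measurements and signals of large effective rank, we have located the point at which $l_{2,p}$-minimization becomes equivalent to $l_{2,0}$-minimization. At fixed ratios, the same formula covers every concave row penalty, and the resulting exponent $p^*$ is optimal among all sensing matrices in the sense of Theorem \ref{pstar}. The exponent need not be small: the overhead $M(p)-1$ is already below $10^{-3}$ at $p=1/2$.

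The required number of channels grows as the accuracy $\eta$ shrinks, and we have not optimized it. For a small fixed number of channels, including $r=1$, we prove only the lower bounds, Theorem \ref{failure} and Theorem \ref{pstar}(b). Our results concern the global minimizer and do not show that an algorithm such as M-FOCUSS finds it.

\begin{thebibliography}{99}
\bibitem{ALMT} D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp. Living on the edge: phase transitions in convex programs with random data. \emph{Inf. Inference} 3, 2014.
\bibitem{CS} R. Chartrand and V. Staneva. Restricted isometry properties and nonconvex compressive sensing. \emph{Inverse Problems} 24, 2008.
\bibitem{Cotter} S. F. Cotter, B. D. Rao, K. Engan and K. Kreutz-Delgado. Sparse solutions to linear inverse problems with multiple measurement vectors. \emph{IEEE Trans. Signal Process.} 53, 2005.
\bibitem{DD} A. Dey and D. Donoho. Optimal vector compressed sensing using James Stein shrinkage. arXiv:2505.00326, 2025.
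\bibitem{DJM} D. L. Donoho, I. Johnstone and A. Montanari. Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising. \emph{IEEE Trans. Inf. Theory} 59, 2013.
\bibitem{DT} D. L. Donoho and J. Tanner. Counting faces of randomly projected polytopes when the projection radically lowers dimension. \emph{J. Amer. Math. Soc.} 22, 2009.
\bibitem{ER} Y. C. Eldar and H. Rauhut. Average case analysis of multichannel sparse recovery using convex relaxation. \emph{IEEE Trans. Inf. Theory} 56, 2010.
\bibitem{FG} S. Foucart and R. Gribonval. Real versus complex null space properties for sparse vector recovery. \emph{C. R. Math.} 348, 2010.
\bibitem{FPRU} S. Foucart, A. Pajor, H. Rauhut and T. Ullrich. The Gelfand widths of $\ell_p$-balls for $0<p\le1$. \emph{J. Complexity} 26, 2010.
\bibitem{Gordon} Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. \emph{Lecture Notes in Math.} 1317, 1988.
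\bibitem{KWT} Y. Kabashima, T. Wadayama and T. Tanaka. A typical reconstruction limit for compressed sensing based on $L_p$-norm minimization. \emph{J. Stat. Mech.}, 2009.
\bibitem{LL} M.-J. Lai and Y. Liu. The null space property for sparse recovery from multiple measurement vectors. \emph{Appl. Comput. Harmon. Anal.} 30, 2011.
\bibitem{OWJ} G. Obozinski, M. J. Wainwright and M. I. Jordan. Support union recovery in high-dimensional multivariate regression. \emph{Ann. Statist.} 39, 2011.
\bibitem{Peng} J. Peng, S. Yue and H. Li. NP/CMP equivalence: a phenomenon hidden among sparsity models $l_0$ minimization and $l_p$ minimization for information processing. \emph{IEEE Trans. Inf. Theory} 61, 2015.
\bibitem{Pisier} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--1981.
\bibitem{Stojnic} M. Stojnic. Lifting $\ell_q$-optimization thresholds. Preprint, 2013.
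\bibitem{WP} C. Wang and J. Peng. Analysis of equivalence relation in joint sparse recovery. arXiv:1701.01850, 2017.
\bibitem{WXT} M. Wang, W. Xu and A. Tang. On the performance of sparse recovery via $\ell_p$-minimization $(0\le p\le1)$. \emph{IEEE Trans. Inf. Theory} 57, 2011.
\bibitem{Zheng} L. Zheng, A. Maleki, H. Weng, X. Wang and T. Long. Does $\ell_p$-minimization outperform $\ell_1$-minimization? \emph{IEEE Trans. Inf. Theory} 63, 2017.
\end{thebibliography}
\end{document}
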